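\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Convergence and Divergence of the Wold Series\\ in Long-Memory Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A purely nondeterministic stationary sequence is the mean-square sum of its Wold series $\sum_j a_j\eps_{t-j}$. We ask when this series also converges along almost every trajectory. We prove that a positive non-increasing bound $|\gamma(h)|\le w(h)$ on the autocovariances forces almost sure convergence if and only if $\sum_h w(h)<\infty$, which is the usual boundary between short-memory and long-memory rates. The counterexamples are strictly stationary and have strongly mixing innovations. For each $d\in(0,1/2)$, one of them has autocovariances asymptotic to $c\,h^{2d-1}$ and a spectral density asymptotic to $c'|\theta|^{-2d}$ at the origin. If the spectral density is bounded away from zero, the bound $\gamma(h)=O(h^{2d-1})$ forces convergence when $d<1/4$, and does not when $d>1/4$. Finally, for non-increasing Wold coefficients, we give a necessary and sufficient condition for convergence under all strictly stationary innovations. When $ja_j^2$ is eventually non-increasing as well, it reads $\sum_j a_j^2\log j<\infty$.
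\end{abstract}

\section{Introduction}

The second-order theory of time series rests on two expansions. In the spectral domain, the spectral density $f$ is expanded in a Fourier series whose coefficients are the autocovariances $\gamma(h)$. In the time domain, Wold's theorem of 1938 \cite{wold} expands a purely nondeterministic process in terms of its linear innovations:
\begin{equation}\label{eq:wold}
X_t=\sum_{j=0}^\infty a_j\eps_{t-j}.
\end{equation}
For ARMA models, both series converge absolutely. Under long memory, neither $\gamma$ nor $(a_j)$ is absolutely summable, and the meaning of each expansion has to be examined.

Vidril \cite{vidril} recently did this for the first expansion. He constructed a purely nondeterministic Gaussian long-memory process whose spectral density has an almost everywhere divergent Fourier series; a related observation appears in \cite{peligradWu} (Remark 4.1). For Fourier series, the role of the size of the coefficients is well understood. Square summability gives convergence almost everywhere \cite{carleson}, and Galstyan \cite{galstyan} constructed everywhere divergent Fourier series whose coefficients decrease as fast as this permits.

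This article concerns the second expansion. Wold's theorem gives convergence of (\ref{eq:wold}) in mean square. To recover an observed trajectory from its innovations, one needs almost sure convergence. For a Gaussian process such as that of \cite{vidril}, this is automatic, because the innovations are independent. In general they are only uncorrelated. The Rademacher--Menshov theorem then gives almost sure convergence when
\begin{equation}\label{eq:RM}
\sum_{j\ge1}a_j^2\log^2j<\infty .
\end{equation}
Tandori \cite{tandori} proved that, for non-increasing $|a_j|$, condition (\ref{eq:RM}) is necessary for convergence under all orthonormal systems (see also \cite{kashinSaakyan}). Extensions of the Rademacher--Menshov theorem to correlated stationary sequences and to ergodic series can be found in \cite{gaposhkin,cohenLin}.

These results leave two questions unanswered. First, the classical divergent orthogonal series are not built from strictly stationary sequences. This matters, since the strictly stationary sequence $\e^{\ii(\varphi+jU)}$, with $\varphi,U$ independent and uniform, gives convergence for all square-summable coefficients by Carleson's theorem. Second, memory is defined through $\gamma$, and the Wold coefficients depend on $\gamma$ in a nonlinear and unstable way \cite{barclay}.

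Our main result identifies the monotone rates of decay of the autocovariances under which (\ref{eq:wold}) always holds almost surely. They are exactly the summable ones. Every positive non-increasing rate that is not summable, even $1/(h\log h)$, is compatible with a strictly stationary process whose Wold series has almost surely unbounded partial sums. The same failure can occur when both the autocovariances and the spectral density follow the power laws of fractional noise asymptotically. We then study what is gained from a spectral density bounded away from zero, and from monotone Wold coefficients. In the second case we obtain an exact criterion, which differs from Tandori's. We are not aware of earlier results of this kind for the Wold series.

Section \ref{sec:process} states the main theorem. Section \ref{sec:construction} constructs the counterexamples, and Section \ref{sec:short} proves convergence for summable rates. Section \ref{sec:discussion} treats the stronger assumptions just mentioned. The longer proofs are gathered in Appendix \ref{sec:appendix}.

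\section{Processes with a Divergent Wold Series}\label{sec:process}

We first fix normalizations and recall the facts from prediction theory that we use; see \cite{brockwellDavis} (Chapter 5) and \cite{rozanov}.

\begin{notation}
We write $d\mu=d\theta/(2\pi)$ on the circle $(-\pi,\pi]$, $\|\cdot\|_p$ for the norm of $L^p(\mu)$, and $\hat g(h)=\int g(\theta)\e^{-\ii h\theta}d\mu$. Processes are real and centered. Spectral densities are taken with respect to $\mu$, so that $\gamma=\hat f$. A white noise is an uncorrelated sequence with unit variance. The letters $c$ and $C$ denote positive constants that may change from line to line.
\end{notation}

Call $f$ \emph{admissible} if it is even and non-negative, and both $f$ and $\log f$ are integrable. These are the spectral densities of the purely nondeterministic processes. The Wold coefficients $a(f)=(a_j)_{j\ge0}$ are the Taylor coefficients of the outer function
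\begin{equation}\label{eq:outer}
A_f(z)=\exp\Big(\frac12\int\frac{\e^{\ii\theta}+z}{\e^{\ii\theta}-z}\log f(\theta)\,d\mu\Big)=\sum_{j\ge0}a_jz^j .
\end{equation}
They are real, and the boundary values, written $A_f(\theta)$, satisfy $|A_f|^2=f$. By (\ref{eq:outer}), each $a_j$ is a continuous function of finitely many Fourier coefficients of $\log f$.

Every second-order stationary process with spectral density $f$ has the representation (\ref{eq:wold}), where the white noise $\eps$ consists of its normalized linear innovations. Conversely, given any white noise $\eps$, the mean-square sum (\ref{eq:wold}) has spectral density $f$, and its normalized innovations are $\eps$ because $A_f$ is outer. If $\eps$ is strictly stationary, so is $X$.

A strictly stationary sequence is \emph{strongly mixing} if $\sup|\PP(E\cap F)-\PP(E)\PP(F)|\to0$ as $r\to\infty$, where $E$ ranges over the events determined by the times $t\le0$, and $F$ over those determined by the times $t\ge r$.

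\begin{definition}
An admissible function $f$ admits divergence if there is a strictly stationary, strongly mixing white noise $\eps$ such that, with $a=a(f)$, we have almost surely
$$\sup_{n\ge0}\Big|\sum_{j=0}^na_j\eps_{t-j}\Big|=+\infty\quad\text{for all }t\in\Z .$$
\end{definition}

Here is the main result.

\begin{theorem}\label{thm:main}
Let $(w(h))_{h\ge0}$ be a positive non-increasing sequence.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\sum_hw(h)<\infty$. Then every purely nondeterministic second-order stationary process with $|\gamma(h)|\le w(h)$ for all $h\ge1$ satisfies $\sum_{j\ge n}a_j^2=O(n^{-1/5})$, and its Wold series converges almost surely.
\item Suppose that $\sum_hw(h)=\infty$. Then there is a purely nondeterministic strictly stationary process with $|\gamma(h)|\le w(h)$ for all $h\ge1$ whose Wold series has, almost surely, unbounded partial sums at every time $t$. Its spectral density is bounded and its innovations are strongly mixing.
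\end{enumerate}
\end{theorem}

\begin{remark}
The process in (ii) is a stationary function of its innovations, so it is mixing in the ergodic-theoretic sense. The Fourier series of its spectral density converges almost everywhere, by Carleson's theorem. The process of \cite{vidril} behaves in the opposite way: its Fourier series diverges and its Wold series converges. Thus neither expansion controls the other.
\end{remark}

The starting point for (ii) is Kolmogorov's theorem that the Fourier series of a square-integrable function may diverge almost everywhere after its terms are rearranged. The terms of a Wold series come in a fixed order. However, a causal filter can delay different sets of frequencies by different amounts, and its partial sums then collect these sets in any order we choose.

Two further ideas are needed. A random colouring of the frequencies converts Kolmogorov's example into a noise with bounded spectral density. Very narrow and very deep dips in $f$ then produce the required Wold coefficients while barely changing the autocovariances.

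\section{Construction of the Process}\label{sec:construction}

The innovations will be sums of rare random pulses and a Gaussian background.

\begin{definition}
A pulse of length $T$ is a square-integrable random real sequence $V=(V_t)_{t\in\Z}$ that vanishes outside a fixed interval of $T$ integers. For a real sequence $a=(a_j)_{j\ge0}$ and $M>0$, we set
$$p_V(\theta)=\E\Big|\sum_tV_t\e^{\ii t\theta}\Big|^2,\qquad
\mathcal N(a,V,M)=\sum_{s\in\Z}\PP\Big(\sup_{n\ge0}\Big|\sum_{j=0}^na_jV_{s-j}\Big|>M\Big).$$
\end{definition}

By Fatou's lemma, $a\mapsto\mathcal N(a,V,M)$ is lower semicontinuous for coordinatewise convergence. Hence a strict lower bound on $\mathcal N(a(f),V,M)$ persists when $f$ is replaced by an admissible $g$, provided that finitely many Fourier coefficients of $\log g$ are close enough to those of $\log f$. We refer to this as the \emph{stability property}.

\begin{lemma}\label{lem:noise}
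Let $f$ be admissible. Suppose that there are pulses $V_n$ of lengths $T_n$, and positive numbers $\lambda_n$ and $M_n\to\infty$, such that
\begin{enumerate}[label=(\alph*)]
\item $\sum_n\lambda_nT_n<\infty$,
\item $\sum_n\lambda_np_{V_n}$ converges uniformly, with sum at most $1/2$,
\item $\sum_n\lambda_n\,\mathcal N(a(f),V_n,M_n)=\infty$.
\end{enumerate}
Then $f$ admits divergence.
\end{lemma}

\begin{proof}
Independently for each $n$ and each $s\in\Z$, take a Poisson number, with mean $\lambda_n$, of independent copies of $(V_{n,t+s})_{t\in\Z}$. Multiply each copy by an independent symmetric sign, and let $W$ be the sum of all these sequences. By (a), each time is covered by finitely many of their supporting intervals. The process $W$ is strictly stationary, with the continuous spectral density $g=\sum_n\lambda_np_{V_n}$. Let $G$ be an independent stationary Gaussian process with spectral density $1-g$. Then $\eps=W+G$ is a strictly stationary white noise.

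The probability that some supporting interval contains both $0$ and $r$ is at most $\sum_{n:T_n>r}\lambda_nT_n$, which tends to $0$. Once these pulses are deleted, the values of $W$ at times $t\le0$ are independent of those at times $t\ge r$. So $W$ is strongly mixing. The process $G$ is strongly mixing because its spectral density is continuous and positive \cite{kolmogorovRozanov}. The sum of two independent strongly mixing sequences is strongly mixing \cite{bradley}.

Write $a=a(f)$ and $\|x\|_a=\sup_n|\sum_{j\le n}a_jx_{-j}|\in[0,\infty]$. Fix $M>0$. By (c), almost surely some pulse $v$ in the sum satisfies $\|v\|_a>M$. Choose one without looking at the signs. For any sequence $R$, one of $\|R+v\|_a$ and $\|R-v\|_a$ exceeds $M$. Conditioning on everything except the sign of $v$, we get $\PP(\|W\|_a>M)\ge1/2$. Therefore $\PP(\|W\|_a=\infty)\ge1/2$. Finitely many pulses cannot affect this event, so its probability is $1$ by the zero--one law.

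Finally, let $G'$ be an independent stationary Gaussian process with spectral density $g$. Both $G+G'$ and $G-G'$ are i.i.d.\ sequences, so $\|G\pm G'\|_a<\infty$, and hence $\|G\|_a<\infty$, almost surely. Thus $\|\eps\|_a=\infty$ almost surely. Stationarity gives the same conclusion at every time.
\end{proof}

The next lemma shows that a small change in the spectral density can make the Wold series very sensitive to a weak noise. It is proved in Appendix \ref{app:step}.

\begin{lemma}\label{lem:step}
Let $f$ be admissible and bounded away from zero on $[\pi/4,3\pi/4]$, and let $0<\delta<1$. There exist an even continuous function $u$ with $0\le u\le\delta$ that vanishes on $[-\pi/8,\pi/8]$, a pulse $V$ of some length $T$, and $\lambda>0$, such that
$$\lambda T\le\delta,\qquad\lambda p_V\le\delta,\qquad\lambda\,\mathcal N\big(a(f\e^{-u}),V,1/\delta\big)>1 .$$
\end{lemma}

The factor $\e^{-u}$ need not respect the bound $w$ on the autocovariances. By the stability property, we may replace it with any factor whose logarithm is weakly close to $-u$. Here and below, weak convergence means convergence of the integrals against every continuous function. The divergence of $\sum_hw(h)$ is used only in the following lemma, proved in Appendix \ref{app:hide}.

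\begin{lemma}\label{lem:hide}
Let $w$ be positive and non-increasing, with $\sum_hw(h)=\infty$. Let $P$ be a trigonometric polynomial, and let $u\ge0$ be an even continuous function that vanishes on $[-\pi/8,\pi/8]$. There is a sequence of even trigonometric polynomials $m$, each satisfying $0<m\le1$ and
\begin{equation}\label{eq:hide}
\big|\widehat{P(1-m)}(h)\big|\le w(|h|)\quad\text{for all }h\in\Z,
\end{equation}
along which $-\log m\to u$ weakly and $m\to1$ uniformly on $[-\pi/16,\pi/16]$.
\end{lemma}

We now apply the last two lemmas in turn, infinitely often.

\begin{theorem}\label{thm:multiplier}
Let $f_0$ be admissible and bounded away from zero on $[\pi/4,3\pi/4]$. Let $w$ be positive and non-increasing, with $\sum_hw(h)=\infty$. There is an even function $m$ with $0\le m\le1$, continuous and positive near $0$, such that $|\hat m(h)|\le w(h)$ for all $h\ge1$, and such that $f_0m$ is admissible and admits divergence.
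\end{theorem}

\begin{proof}
We construct positive even trigonometric polynomials $m_n$ and set $P_0=1$, $P_n=m_1\cdots m_n$, and $f_n=f_0P_n$. Step $n$ also produces a tolerance $\rho_n>0$.

At step $n\ge1$, choose $0<\delta_n\le10^{-2n-2}$ such that $10\sqrt{\delta_n}\le2^{-n}\rho_k$ for all $1\le k<n$. Lemma \ref{lem:step}, applied to $f_{n-1}$ and $\delta_n$, gives $u_n$, $V_n$, and $\lambda_n$. Apply Lemma \ref{lem:hide} to $2^{-n}w$, $P_{n-1}$, and $u_n$. If $m_n$ is far enough along the resulting sequence, then $m_n\ge1-\delta_n$ on $[-\pi/16,\pi/16]$, and
\begin{equation}\label{eq:induction}
|\hat P_n(h)-\hat P_{n-1}(h)|\le2^{-n}w(|h|),\qquad\|\log m_n\|_1\le10\sqrt{\delta_n},\qquad\lambda_n\,\mathcal N\big(a(f_n),V_n,1/\delta_n\big)>1 .
\end{equation}
The second inequality holds because $\|\log m\|_1=-\int\log m\,d\mu\to\int u_n\,d\mu\le\delta_n$. The third follows from the stability property. The same property gives $\rho_n>0$ such that the third inequality remains true when $f_n$ is replaced by any admissible $g$ with $\|\log g-\log f_n\|_1\le\rho_n$.

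The sequence $P_n$ decreases to a function $m$. The convergence is uniform on $[-\pi/16,\pi/16]$, where $m$ is positive. By (\ref{eq:induction}), we have $|\hat m(h)|\le w(h)$ for $h\ge1$, and $\log m$ is integrable. Moreover, $f=f_0m$ satisfies $\|\log f-\log f_n\|_1\le\rho_n$ for every $n\ge1$. Hence $\lambda_n\mathcal N(a(f),V_n,1/\delta_n)>1$ for all $n$. Since $\sum_n\delta_n<1/2$, Lemma \ref{lem:noise} applies with $M_n=1/\delta_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
Take $f_0=1$ in Theorem \ref{thm:multiplier}, and define $X$ by (\ref{eq:wold}), in mean square, with the noise obtained there. Its spectral density is $m$, and $\gamma=\hat m$.
\end{proof}

\section{Summable Bounds on the Autocovariances}\label{sec:short}

We turn to part (i). Write $\Delta_tg=g(\cdot+t)-g$. For $0<\alpha\le1$, Parseval's identity gives the classical equivalence
\begin{equation}\label{eq:modulus}
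\sup_{0<t\le1}t^{-\alpha}\|\Delta_tg\|_2^2\asymp\sup_{n\ge1}n^\alpha\sum_{|h|\ge n}|\hat g(h)|^2,
\end{equation}
with constants depending only on $\alpha$. We also need the following inequality, in the spirit of Baxter \cite{baxter}.

\begin{lemma}\label{lem:baxter}
If $f\in L^2$ is even and $f\ge\eta>0$, then $\sum_{j\ge n}a_j(f)^2\le\eta^{-1}\sum_{h\ge n}\hat f(h)^2$ for all $n\ge0$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the frequencies $h\ge n$. The function $1/\overline{A_f}$ is bounded by $\eta^{-1/2}$ and has only non-positive frequencies. Hence $\Pi A_f=\Pi(f/\overline{A_f})=\Pi((\Pi f)/\overline{A_f})$, and we take norms.
\end{proof}

The difficulty comes from the set where $f$ is small. We split off the corresponding outer factor, as is done in the study of the boundary smoothness of outer functions \cite{havinShamoyan}. The large sieve will show that a neighbourhood of this set carries little spectral mass.

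\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
Constants may depend on $f$ and $w$. We take $f$ continuous, equal to the sum of its absolutely convergent Fourier series. Since $w$ is summable and non-increasing, $w(h)\le C/h$. Therefore $\|\Delta_sf\|_2^2\le Cs$ for $0<s\le1$.

Fix $0<t\le1$, and set $\eta=t^{1/2}$ and $N=\lfloor t^{-2/5}\rfloor$, so that $t\le1/N$. Factor $A_f=A_1A_2$, where $A_1$ and $A_2$ are the outer functions associated with $f_1=\max(f,\eta)$ and $\min(1,f/\eta)$. We have $|\Delta_sf_1|\le|\Delta_sf|$ for every $s$. Lemma \ref{lem:baxter} and (\ref{eq:modulus}) thus give $\|\Delta_tA_1\|_2^2\le Ct/\eta$.

Let $Z=\{f\le\eta\}$, and let $Z^*$ be the set of points within distance $2/N$ of $Z$. The function $\log|A_2|$ vanishes outside $Z$ and has $L^1$ norm at most $\|\log f\|_1$. Differentiating (\ref{eq:outer}) gives $|A_2'(\theta)|\le C\operatorname{dist}(\theta,Z)^{-2}$ outside $Z$. Thus $|\Delta_tA_2|\le CtN^2$ outside $Z^*$, while $|A_2|\le1$ almost everywhere. From $\Delta_tA_f=A_2(\cdot+t)\Delta_tA_1+A_1\Delta_tA_2$, we deduce
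\begin{equation}\label{eq:split}
\|\Delta_tA_f\|_2^2\le C\Big(\frac t\eta+t^2N^4+\eta+\int_{Z^*}f\,d\mu\Big).
\end{equation}

Let $\theta_1,\dots,\theta_K$ be a maximal $1/N$-separated subset of $Z$. Then $K\le2\pi N$, and the arcs of radius $3/N$ around these points cover $Z^*$. Let $\sigma_Nf(\theta)=\sum_{|h|<N}(1-|h|/N)\gamma(h)\e^{\ii h\theta}$ be the Fej\'er mean of $f$. Its kernel is non-negative, and at least $cN$ on $[-3/N,3/N]$. With $S(h)=\sum_{k\le K}\e^{\ii h\theta_k}$, the bound $f(\theta_k)\le\eta$ yields
$$\int_{Z^*}f\,d\mu\le\frac CN\sum_{k=1}^K\sigma_Nf(\theta_k)\le\frac CN\Big(K\eta+2\sum_{h\ge1}\min\Big(1,\frac hN\Big)w(h)|S(h)|\Big).$$
By the large sieve inequality \cite{montgomery}, $\sum_{h\in J}|S(h)|^2\le(N+2\pi N)K$ for every set $J$ of $N$ consecutive integers. Hence $\sum_{h\in J}|S(h)|\le CN\sqrt K$. In the series above, the terms with $h\le N$ contribute at most $C\sqrt K$, because $hw(h)\le C$. The other terms contribute at most
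$$C\sqrt K\sum_{p\ge1}Nw(pN)\le C\sqrt K\sum_{h\ge1}w(h).$$
We conclude that $\int_{Z^*}f\,d\mu\le C(\eta+N^{-1/2})$.

Inserting this in (\ref{eq:split}) gives $\|\Delta_tA_f\|_2^2\le Ct^{1/5}$. By (\ref{eq:modulus}), $\sum_{j\ge n}a_j^2=O(n^{-1/5})$. Condition (\ref{eq:RM}) follows, and the Wold series converges almost surely.
\end{proof}

\begin{remark}
Monotonicity of $w$ is used in this proof. The theorem makes no assertion about absolutely summable autocovariances that have no summable non-increasing majorant.
\end{remark}

\section{Discussion and Stronger Assumptions on the Process}\label{sec:discussion}

Long memory is often defined by regular variation of the autocovariances at infinity, or of the spectral density at the origin; see \cite{pipirasTaqqu} (Chapter 2) and \cite{vidril} (Section 5). Imposing both, with slowly varying functions that tend to positive constants, does not restore convergence.

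\begin{corollary}\label{cor:farima}
For every $d\in(0,1/2)$, there is an admissible $f$ that admits divergence and satisfies $\hat f(h)\sim c\,h^{2d-1}$ as $h\to\infty$ and $f(\theta)\sim c'|\theta|^{-2d}$ as $\theta\to0$, with $c,c'>0$.
\end{corollary}

\begin{proof}
Let $f_0(\theta)=|1-\e^{\ii\theta}|^{-2d}$. Its Fourier coefficients $\gamma_0(h)$ are positive, decrease for $h\ge0$, and are asymptotic to a multiple of $h^{2d-1}$ (\cite{brockwellDavis}, Section 13.2). Apply Theorem \ref{thm:multiplier} with $w(h)=1/((h+2)\log(h+2))$, and let $f=f_0m$. Then $f(\theta)\sim m(0)|\theta|^{-2d}$.

Approximating $m$ by its Fej\'er means gives $\hat f(h)=\sum_k\hat m(k)\gamma_0(h-k)$, an absolutely convergent series. The terms with $|k|>h/2$ contribute $O(h^{2d-1}/\log h)$. Since $m$ is even and continuous at $0$, and $\hat m(k)=o(1/|k|)$, the theorems of Fej\'er and Tauber show that $\hat m(0)+2\sum_{k\ge1}\hat m(k)$ converges to $m(0)$. For $|k|\le h/2$, the ratios $\gamma_0(h-k)/\gamma_0(h)$ are monotone in $k$ and uniformly bounded, and they tend to $1$ for each fixed $k$. Summation by parts gives $\hat f(h)/\gamma_0(h)\to m(0)$.
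\end{proof}

The densities constructed so far come very close to zero. Forbidding this moves the critical rate of decay, but divergence remains possible.

\begin{theorem}\label{thm:below}
\begin{enumerate}[label=(\roman*)]
\item If a second-order stationary process has a spectral density bounded away from zero and $\sum_{h\ge1}\gamma(h)^2\log^2h<\infty$, then its Wold series converges almost surely.
\item If $w$ is positive and non-increasing, and $\sqrt h\,w(h)\to\infty$, then there is an even continuous $f$ that admits divergence, with $1/2\le f\le2$ and $|\hat f(h)|\le w(h)$ for all $h\ge1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:below}. For densities bounded away from zero, the bound $\gamma(h)=O(h^{2d-1})$ therefore guarantees convergence when $d<1/4$, and does not when $d>1/4$. We do not settle the case $d=1/4$.

A third way to define long memory is through the decay of the Wold coefficients themselves. Let $(a_j)$ be non-negative, non-increasing and square-summable, with $a_0>0$. The function
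$$(1-z)\sum_{j\ge0}a_jz^j=a_0-\sum_{j\ge1}(a_{j-1}-a_j)z^j$$
has positive real part in the unit disc. It is therefore outer, and so is $\sum_ja_jz^j$. Thus $(a_j)$ is the sequence of Wold coefficients of $f=|\sum_ja_j\e^{\ii j\theta}|^2$. For these densities, the question can be decided for each $f$ separately.

\begin{theorem}\label{thm:monotone}
Let $(a_j)_{j\ge0}$ be non-negative, non-increasing and square-summable, with $a_0>0$. The series $\sum_ja_j\eps_{t-j}$ converges almost surely for every strictly stationary white noise $\eps$ if and only if
\begin{equation}\label{eq:criterion}
\sum_{n\ge2}\frac{\log n}{n}\,\sup_{j\ge n}\,ja_j^2<\infty .
\end{equation}
If (\ref{eq:criterion}) fails, then $f=|\sum_ja_j\e^{\ii j\theta}|^2$ admits divergence.
\end{theorem}

The proof is in Appendix \ref{app:monotone}.

\begin{remark}
If $ja_j^2$ is eventually non-increasing, (\ref{eq:criterion}) becomes $\sum_ja_j^2\log j<\infty$. Strict stationarity then saves exactly one logarithm compared with Tandori's criterion. For instance, let $a_j=(j+2)^{-1/2}\log^{-\beta}(j+2)$. Almost sure convergence holds for i.i.d.\ innovations when $\beta>1/2$. It holds for all strictly stationary white noises exactly when $\beta>1$, and for all orthonormal sequences exactly when $\beta>3/2$.
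\end{remark}

\begin{remark}
In general, however, the weight $\log^2j$ in (\ref{eq:RM}) cannot be replaced by any non-negative weight $\ell(j)=o(\log^2j)$, even for strictly stationary, strongly mixing innovations. Let $n_L=2^{2^L}$, and choose an infinite set $\mathcal L$ of positive integers with $\sum_{L\in\mathcal L}4^{-L}\max_{j\le n_L}\ell(j)<\infty$. Set $a_j^2=\sum_{L\in\mathcal L}4^{-L}n_L^{-1}\mathbf 1_{\{j\le n_L\}}$. Then $\sum_ja_j^2\ell(j)<\infty$. On the other hand, $n_La_{n_L}^2\ge4^{-L}$ for $L\in\mathcal L$, so (\ref{eq:criterion}) fails.
\end{remark}

\appendix
\section{Appendix: Technical Proofs}\label{sec:appendix}

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}

We use the following classical theorem: for every complete orthonormal system on an interval, some series with square-summable coefficients diverges almost everywhere after a rearrangement. For the trigonometric system it was stated by Kolmogorov \cite{kolmogorovMenshov}, and a proof was given by Zahorski \cite{zahorski}. The general case is due to Olevskii and Ul'yanov; see \cite{olevskii,kashinSaakyan}.

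\begin{lemma}\label{lem:kolmogorov}
For every $M>0$, there are distinct integers $n_1,\dots,n_K$ and non-zero real numbers $c_1,\dots,c_K$ such that $\sum_kc_k^2=1$ and
$$\mu\Big\{x:\max_{r\le K}\Big|\sum_{k\le r}c_k\e^{\ii n_kx}\Big|\ge M\Big\}\ge\frac12 .$$
\end{lemma}

\begin{proof}
Apply the theorem to the cosine system on $(0,\pi)$. By evenness, we get a series $\sum_kb_k\cos(n_kx)$, with distinct $n_k$ and real square-summable $b_k$, that diverges almost everywhere on the circle. There is $\kappa>0$ such that, on a set of measure at least $3/4$, every tail of this series has a partial sum of modulus greater than $\kappa$. Take a tail whose coefficients have $\ell^2$ norm at most $\kappa/M$. Truncate it far enough, discard the zero terms, and normalize. It remains to note that $\cos(n_kx)$ is the real part of $\e^{\ii n_kx}$.
\end{proof}

The numbers $|c_k|$ may be very unequal. To obtain a bounded spectrum, we spread the $k$-th term over a set of frequencies whose measure is proportional to $c_k^2$, while preserving the additive relations between the frequencies.

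\begin{lemma}\label{lem:colour}
Let $n_1,\dots,n_K$ be distinct integers, and let $q_1,\dots,q_K$ be positive with sum $1$. There are disjoint compact sets $\Omega_k\subset[\pi/4,3\pi/4]$ and random variables $\omega_k\in\Omega_k$ such that
\begin{enumerate}[label=(\alph*)]
\item $\omega_k$ has a density at most $16/q_k$ with respect to $\mu$,
\item $\e^{4\ii\omega_k}=\e^{\ii(\xi+n_k\zeta)}$ for all $k$, for some real random variables $\xi$ and $\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p>\max_{k,l}|n_k-n_l|$ be a large prime, and let $Q=\prod_kq_k$. Colour the points of $\Z/p\Z$ independently, using colour $k$ with probability $q_k$. Let $C_k$ be the set of points of colour $k$. Let $R_k(x)$ be the number of $\beta\ne0$ such that $x+(n_l-n_k)\beta\in C_l$ for all $l\ne k$.

We have $\E R_k(x)=(p-1)Q/q_k$. Changing the colour of one point changes $R_k(x)$ by at most $K$. The bounded differences inequality \cite{mcdiarmid} gives
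$$\PP\big(|R_k(x)-\E R_k(x)|>p^{2/3}\big)\le2\exp(-2p^{1/3}/K^2).$$
By a union bound and the law of large numbers, we can fix colourings such that, as $p\to\infty$,
$$R_k(x)=(1+o(1))\,pQ/q_k\quad\text{uniformly in $k$ and $x$},\qquad|C_1|=(1+o(1))\,pq_1 .$$

Choose $(\alpha,\beta)$ uniformly among the pairs with $\beta\ne0$ such that $\alpha+n_k\beta\in C_k$ for every $k$. The number of such pairs is $\sum_{x\in C_1}R_1(x)=(1+o(1))p^2Q$. Identify $\Z/p\Z$ with $\{0,\dots,p-1\}$, and let $x_k$ be the residue of $\alpha+n_k\beta$. At most $R_k(x)$ of the pairs have $x_k=x$. So, for large $p$, we have $\PP(x_k=x)\le2/(pq_k)$ for all $k$ and $x$.

Let $v$ be independent and uniform on $[0,1/2]$, and set
$$\omega_k=\frac\pi4+\frac\pi{2p}(x_k+v),\qquad\Omega_k=\bigcup_{x\in C_k}\Big(\frac\pi4+\frac\pi{2p}\Big[x,x+\frac12\Big]\Big).$$
Each of these arcs has $\mu$-measure $1/(8p)$, which gives (a). Property (b) holds with $\xi=\pi+2\pi(\alpha+v)/p$ and $\zeta=2\pi\beta/p$.
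\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Choose $\kappa>0$ such that $f\ge\e\kappa$ on $[\pi/4,3\pi/4]$, and fix an integer $L>64/\delta$. Set
$$\eta=\frac\delta6,\qquad y=\frac{\sqrt\kappa}4,\qquad M=\frac{6L}{y\eta\delta}.$$
Apply Lemma \ref{lem:kolmogorov} with this $M$, and then Lemma \ref{lem:colour} with $q_k=c_k^2$. Choose smooth even functions $\psi_k$ with values in $[0,1]$ such that $\psi_k=1$ on $\Omega_k$. We take their supports disjoint from each other and from $[-\pi/8,\pi/8]$. Let $\psi=\sum_k\psi_k$, and let $B$ be the outer function associated with $f\e^{-2\eta\psi}$. Then $|B|^2\ge\kappa$ almost everywhere on $[\pi/4,3\pi/4]$. Since the $\Omega_k$ are disjoint, every $g\in L^2$ satisfies
\begin{equation}\label{eq:flat}
\sum_{k=1}^Kc_k^2\,\E\frac{|g(\omega_k)|^2}{|B(\omega_k)|^2}\le\frac{16}\kappa\|g\|_2^2 .
\end{equation}
All these objects are now fixed. The remaining parameter $\tau$ is a large multiple of $4$, and $o(1)$ refers to $\tau\to\infty$.

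\medskip\noindent\emph{The filter.} For $0\le l<L$ and $1\le k\le K$, let $\tau_{l,k}=2\tau(lK+k)$. Define
$$\Phi(\theta)=\frac\eta L\sum_{l,k}\psi_k(\theta)\e^{\ii\tau_{l,k}\theta},\qquad u=2\eta\psi-\log|1+\Phi|^2 .$$
We have $|\Phi|\le\eta\psi$ and $\Phi(-\theta)=\overline{\Phi(\theta)}$. Hence $u$ is even and continuous, vanishes on $[-\pi/8,\pi/8]$, and satisfies $0\le u\le6\eta=\delta$. Write $a=a(f\e^{-u})$. Since $f\e^{-u}=|B|^2|1+\Phi|^2$, the corresponding outer function is $BO$, where $O$ is the outer function associated with $|1+\Phi|^2$.

Let $\Phi_+$ be the part of $\Phi$ with positive frequencies. The $\psi_k$ have summable Fourier coefficients, so $\|\Phi-\Phi_+\|_\infty=o(1)$. For large $\tau$, the function $1+\Phi_+$ has positive real part. It is therefore outer, with value $1$ at the origin. The difference $\log|1+\Phi|-\log|1+\Phi_+|$ tends to $0$ uniformly, so its conjugate function tends to $0$ in $L^2$. Thus $O/(1+\Phi_+)\to1$ boundedly and in measure. By dominated convergence,
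$$\|BO-B(1+\Phi)\|_2=o(1).$$
Consider the consecutive blocks $J_{l,k}=[\tau_{l,k}-\tau,\tau_{l,k}+\tau)\cap\Z$. Each block is at distance at least $\tau$ from $0$ and from the other centres $\tau_{l',k'}$. The functions $B$ and $B\psi_k$ are fixed elements of $L^2$, so their Fourier coefficients outside $(-\tau,\tau)$ have $\ell^2$ norm $o(1)$. Projecting onto $J_{l,k}$, we obtain
\begin{equation}\label{eq:block}
\sum_{j\in J_{l,k}}a_j\e^{\ii j\theta}=\frac\eta LB(\theta)\psi_k(\theta)\e^{\ii\tau_{l,k}\theta}+r_{l,k}(\theta),\qquad\|r_{l,k}\|_2=o(1).
\end{equation}

\medskip\noindent\emph{The pulse.} Let $\varphi$ and $U$ be uniform on the circle, independent of each other and of the variables of Lemma \ref{lem:colour}. Set
$$Y_t=\operatorname{Re}\sum_{k=1}^K\frac{c_k}{B(\omega_k)}\,\e^{\ii(\varphi+n_kU)}\,\e^{-\ii\omega_k(t+2\tau k)},\qquad V_t=y\,Y_t\,\mathbf 1_{\{-3K\tau\le t<K\tau\}} .$$
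Then $V$ has length $T=4K\tau$, and we take $\lambda=\delta/T$. The function $D(\theta)=\sum_{-3K\tau\le t<K\tau}\e^{\ii t\theta}$ satisfies $\|D\|_2^2=T$. The variables $\e^{\ii n_kU}$ are orthonormal. Applying (\ref{eq:flat}) to $D(\theta-\cdot)$ and to $D(-\theta-\cdot)$, we get $p_V(\theta)\le16y^2T/\kappa=T$. Hence $\lambda p_V\le\delta$.

\medskip\noindent\emph{The partial sums.} Fix $0\le l<L$, and let $s=2\tau lK+s'$, where $0\le s'<K\tau$ and $s'$ is a multiple of $4$. For $j\in J_{l,1}\cup\dots\cup J_{l,K}$, we have $-3K\tau<s-j<K\tau$, so $V_{s-j}=yY_{s-j}$. The $a_j$ are real, and $\psi_k(\omega_{k'})=\mathbf 1_{\{k=k'\}}$. Thus (\ref{eq:block}) gives
\begin{equation}\label{eq:output}
\sum_{j\in J_{l,k}}a_jY_{s-j}=\frac\eta L\operatorname{Re}\big(c_k\e^{\ii(\varphi+n_kU)}\e^{-\ii\omega_ks'}\big)+\mathcal R_{l,k,s}.
\end{equation}
By orthogonality in $U$ and (\ref{eq:flat}), $\E\mathcal R_{l,k,s}^2\le16\kappa^{-1}\|r_{l,k}\|_2^2=o(1)$, uniformly in $s$.

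By Lemma \ref{lem:colour} (b), the factors $\e^{-\ii\omega_ks'}$ only translate $(\varphi,U)$ by an independent vector. They do not change the joint law of the main terms in (\ref{eq:output}). Also, $\PP(|\cos\varphi|\ge1/2)=2/3$. Lemma \ref{lem:kolmogorov} therefore shows that, with probability at least $1/3$, some partial sum in $k$ of the main terms has modulus at least $\eta M/(2L)$. For large $\tau$, it follows that
$$\PP\Big(\max_{r\le K}\Big|\sum_{j\in J_{l,1}\cup\dots\cup J_{l,r}}a_jV_{s-j}\Big|>\frac{y\eta M}{3L}\Big)\ge\frac14 .$$
Each of these sums is the difference of two partial sums of $\sum_ja_jV_{s-j}$. On this event, one of them exceeds $y\eta M/(6L)=1/\delta$ in modulus.

There are $LK\tau/4=LT/16$ distinct values of $s$ as above. Hence $\lambda\,\mathcal N(a,V,1/\delta)\ge\delta L/64>1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hide}}\label{app:hide}

We may replace $w(h)$ by $\min(w(h),1/(h+1))$, whose sum still diverges by Cauchy's condensation test. So we assume that $w(h)\to0$.

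We make two more reductions. First, it is enough to obtain $0\le m\le1$ with $\log m$ integrable. Indeed, $(m+\kappa)/(1+\kappa)$ is then positive and satisfies (\ref{eq:hide}), and its logarithm tends to $\log m$ in $L^1$ as $\kappa\downarrow0$. Second, $u\,d\mu$ is a weak limit of symmetric measures $\sum_{i=1}^sb_i\delta_{\theta_i}$ with $b_i>0$ and $\pi/8\le|\theta_i|\le\pi$. By a diagonal argument, it is enough to approximate one such measure by $-\log m\,d\mu$.

For $n\ge2$, let
$$F_n(\theta)=\Big(\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\Big)^2=\frac1n\sum_{|h|<n}\Big(1-\frac{|h|}n\Big)\e^{\ii h\theta}.$$
We have $F_n(0)=1$ and, for $|\theta|\le\pi$,
$$0\le F_n(\theta)\le\min\big(1,\pi^2(n\theta)^{-2}\big),\qquad1-F_n(\theta)\ge c\min(1,n^2\theta^2).$$
In particular, $\|\log(1-F_n)\|_1\le C/n$. We will take $m=GH$, where $G$ creates zeros at the points $\theta_i$ and $H$ deepens them.

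\medskip\noindent\emph{Creating the zeros.} Let $D$ be the degree of $P$. Choose $\rho>0$ with $2^ss\rho\sum_h|\hat P(h)|\le1/2$, and set $v(h)=\rho\,w(sh+D)$. The sequence $v$ decreases to $0$ and is not summable. Hence, for any $n_0\ge2$,
$$\sum_{n\ge n_0}n\big(v(n)-v(n+1)\big)=\infty .$$
We can thus choose finitely many weights $0\le p_n\le n(v(n)-v(n+1))$, with $n\ge n_0$, whose sum is $1$. The polynomial $g=\sum_np_nF_n$ satisfies $0\le g\le1$ and
$$\sum_h\hat g(h)=g(0)=1,\qquad0\le\hat g(h)\le\sum_{n>|h|}\frac{p_n}n\le v(|h|).$$

Let $G(\theta)=\prod_{i=1}^s(1-g(\theta-\theta_i))$, which is even. The function $P(1-G)$ is a signed sum of fewer than $2^s$ products, each formed from $P$ and $r$ translates of $g$, with $1\le r\le s$. If $h=h_0+h_1+\dots+h_r$ and $|h_0|\le D$, then $s|h_i|+D\ge|h|$ for some $i\ge1$. For this $i$, we have $\hat g(h_i)\le\rho\,w(|h|)$. Summing over the other indices and over $i$ gives
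\begin{equation}\label{eq:G}
\big|\widehat{P(1-G)}(h)\big|\le2^ss\rho\,w(|h|)\sum_k|\hat P(k)|\le\tfrac12w(|h|).
\end{equation}
By convexity, $-\log(1-g)\le-\sum_np_n\log(1-F_n)$, so $\|\log G\|_1\le Cs/n_0$. Also, $0\le1-G\le Cs/n_0^2$ on $[-\pi/16,\pi/16]$. We take $n_0$ large and fix $G$.

\medskip\noindent\emph{Deepening the zeros.} From now on, constants may depend on $P$, $G$, and the $b_i$. Set
$$\kappa_n=-\int\log(1-F_n^2)\,d\mu,\qquad r_i=\lfloor b_i/\kappa_n\rfloor,\qquad H_n(\theta)=\prod_{i=1}^s\big(1-F_n(\theta-\theta_i)^2\big)^{r_i}.$$
We have $c/n\le\kappa_n\le C/n$, so $r_i\le Cn$ and $r_i\kappa_n\to b_i$. Outside any fixed neighbourhood of $0$, the probability density $-\kappa_n^{-1}\log(1-F_n^2)$ is $O(n^{-3})$. Consequently, $-\log H_n\,d\mu\to\sum_ib_i\delta_{\theta_i}$ weakly, and $H_n\to1$ uniformly on $[-\pi/16,\pi/16]$.

Since $G\ge0$ vanishes at $\theta_i$, we have $G(\theta_i+x)\le Cx^2$. Moreover, $1-H_n(\theta)\le\sum_i\min(1,r_iF_n(\theta-\theta_i)^2)$. Therefore
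$$\|PG(1-H_n)\|_1\le C\int_0^\pi x^2\min(1,n^{-3}x^{-4})\,dx\le Cn^{-9/4}.$$
The polynomial $PG(1-H_n)$ has degree at most $C_1n^2$, for some integer $C_1$. The sequence $n^{9/4}w(C_1n^2)$ is unbounded. Otherwise, grouping the lags between $C_1n^2$ and $C_1(n+1)^2$ would give $\sum_hw(h)\le C\sum_nn^{-5/4}<\infty$. So, for arbitrarily large $n$,
$$\big|\widehat{PG(1-H_n)}(h)\big|\le\tfrac12w(|h|)\quad\text{for all }h\in\Z .$$
For these $n$, the identity $1-GH_n=(1-G)+G(1-H_n)$ and (\ref{eq:G}) show that $m=GH_n$ satisfies (\ref{eq:hide}). Letting $n_0\to\infty$, and choosing $n$ large for each $n_0$, completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:below}}\label{app:below}

For (i), Lemma \ref{lem:baxter} and summation by parts give (\ref{eq:RM}).

For (ii), we replace Lemma \ref{lem:hide} by the following statement. A rapid oscillation with mean zero now lowers the local average of $\log f$.

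\begin{lemma}\label{lem:hide2}
Let $w$ be positive and non-increasing, with $\sqrt h\,w(h)\to\infty$. Let $P$ be a trigonometric polynomial, and let $u$ be even and continuous, with $0\le u\le\delta\le1/100$. There is a sequence of even real trigonometric polynomials $m$, each satisfying (\ref{eq:hide}) and $|m-1|\le5\sqrt\delta$, along which $-\log m\to u$ weakly.
\end{lemma}

\begin{proof}
For $N$ a power of $2$, the Rudin--Shapiro signs \cite{rudin} give a polynomial $Q_N(\theta)=(2N)^{-1/2}\sum_{k=1}^N\pm\cos k\theta$ with $|Q_N|\le1$. Along a subsequence, its law under $\mu$ converges to a law $\nu$ on $[-1,1]$ with mean $0$ and variance $1/4$.

For $0\le x\le1/2$, let $\Lambda(x)=-\int\log(1+xz)\,d\nu(z)$. Then $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''\ge1/9$. So $\Lambda$ is increasing and $\Lambda(x)\ge x^2/18$. The function $\Lambda^{-1}\circ u$ is therefore well defined, even and continuous, with values in $[0,5\sqrt\delta]$. Let $v$ be one of its Fej\'er means, of order so high that $\Lambda\circ v$ is uniformly close to $u$. For a positive integer $s$ larger than twice the degree of $Pv$, set
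$$m(\theta)=1+v(\theta)Q_N(s\theta).$$

The Fourier coefficients of $P(1-m)$ have modulus at most $\|P\|_\infty N^{-1/2}$, and vanish for $|h|>2sN$. For fixed $s$, we have $\sqrt N\,w(2sN)\to\infty$, so (\ref{eq:hide}) holds for large $N$.

Let $\chi$ be continuous. Freezing $\chi$ and $v$ on each period of $Q_N(s\,\cdot)$ shows that, as $s\to\infty$ and uniformly in $N$,
$$\int\chi\log m\,d\mu=\iint\chi(\theta)\log\big(1+v(\theta)Q_N(x)\big)\,d\mu(x)\,d\mu(\theta)+o(1).$$
As $N\to\infty$ along the subsequence, the double integral tends to $-\int\chi\,(\Lambda\circ v)\,d\mu$. Choosing $v$, then $s$, then $N$ gives the required sequence.
\end{proof}

We now repeat the proof of Theorem \ref{thm:multiplier} with $f_0=1$, using Lemma \ref{lem:hide2}. The three inequalities (\ref{eq:induction}) still hold, the second one because $|\log m_n|\le2|m_n-1|\le10\sqrt{\delta_n}$. Since $\sum_n10\sqrt{\delta_n}\le1/9$, the products $P_n$ converge uniformly to a continuous function $f$ with $1/2\le f\le2$. As before, $|\hat f(h)|\le w(h)$ for $h\ge1$, and Lemma \ref{lem:noise} applies. \qed

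\subsection{Proof of Theorem \ref{thm:monotone}}\label{app:monotone}

Set $n_L=2^{2^L}$, $e_k=2^ka_{2^k}^2$, and $\beta_L=\max\{e_k:2^L\le k<2^{L+1}\}$. The sequence $b_n=\sup_{j\ge n}ja_j^2$ is finite and non-increasing, and $\sum_{n_L\le n<n_{L+1}}n^{-1}\log n\asymp4^L$. So (\ref{eq:criterion}) is equivalent to $\sum_L4^Lb_{n_L}<\infty$. Since $\beta_L\le b_{n_L}\le2\sum_{l\ge L}\beta_l$, it is also equivalent to
\begin{equation}\label{eq:beta}
\sum_L4^L\beta_L<\infty .
\end{equation}

\medskip\noindent\emph{Sufficiency.} Assume (\ref{eq:beta}), and write $Y_j=\eps_{t-j}$, a strictly stationary white noise. The sums $\sum_{2^k\le j<2^{k+1}}a_jY_j$ are orthogonal, with variances at most $e_k$. We have $\sum_{k\ge1}e_k\log^2k\le C\sum_L2^L(L+1)^2\beta_L<\infty$. By the Rademacher--Menshov theorem, the series of these sums converges almost surely. It remains to prove that
$$O_k=\max_{2^k\le n<2^{k+1}}\Big|\sum_{j=2^k}^na_jY_j\Big|\longrightarrow0\quad\text{almost surely}.$$

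We use the dyadic decomposition of Rademacher and Menshov; compare \cite{wu} for its use under stationarity. The point here is that one random variable per dyadic length controls all values of $k$. Let
$$S_{i,p}=\sum_{p2^i\le j<(p+1)2^i}Y_j,\qquad\xi_i=\sup_{p\ge1}\frac{|S_{i,p}|}{\sqrt{p2^i}} .$$
By strict stationarity, the law of $S_{i,p}$ does not depend on $p$. Hence
$$\PP(\xi_i>x)\le\sum_{p\ge1}\PP\big(2^{-i}S_{i,0}^2>px^2\big)\le x^{-2}.$$
It follows that $\E(\xi_i\mathbf 1_E)\le2\PP(E)^{1/2}$ for every event $E$. Taking $E=\{\sum_{i<r}\xi_i>x\}$ and summing over $i$, we get
\begin{equation}\label{eq:weak}
\PP\Big(\sum_{0\le i<r}\xi_i>x\Big)\le\frac{4r^2}{x^2}.
\end{equation}

For $2^k\le n<2^{k+1}$, the set $\{2^k,\dots,n\}$ is a disjoint union of dyadic intervals of distinct lengths $2^i$, with $i\le k$. Their left endpoints lie in $[2^k,2^{k+1})$. Since $(a_j)$ is non-increasing, summation by parts gives $O_k\le a_{2^k}2^{(k+1)/2}\sum_{i\le k}\xi_i$. Thus
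$$\max_{2^L\le k<2^{L+1}}O_k\le\sqrt{2\beta_L}\sum_{i<2^{L+1}}\xi_i .$$
By (\ref{eq:weak}), this maximum exceeds $x>0$ with probability at most $32\cdot4^L\beta_L/x^2$. The Borel--Cantelli lemma gives $O_k\to0$ almost surely.

\medskip\noindent\emph{Necessity.} Suppose that (\ref{eq:beta}) fails. Then all the $a_j$ are positive. Choose $M_L\ge1$ increasing to infinity so slowly that $\sum_L4^L\beta_L/M_L^3=\infty$. For $L\ge2$, let $N_L=2^k$, where $k$ attains the maximum defining $\beta_L$. Thus $N_La_{N_L}^2=\beta_L$ and $N_L\ge n_L\ge2n_{L-1}$.

Our pulses are pieces of the Hilbert kernel, which also underlies Menshov's divergent orthogonal series. Set
$$h_L=\sum_{n_{L-2}<t\le n_{L-1}}\frac1t\asymp2^L,\qquad y_L=\frac{3M_L}{a_{N_L}h_L},\qquad\lambda_L=\frac\kappa{M_Ly_L^2},$$
where $\kappa>0$ is a small constant. Let $V_{L,t}=y_L/t$ for $n_{L-2}<|t|\le n_{L-1}$, and $V_{L,t}=0$ otherwise. We check the three conditions of Lemma \ref{lem:noise}.

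For (a), the length of $V_L$ is $T_L=2n_{L-1}+1$, and $(\beta_L)$ is bounded. So $\lambda_LT_L\le C4^Ln_{L-1}/n_L$, which is summable.

For (b), the standard estimates on sine sums give, for $0<|\theta|\le\pi$,
$$\Big|\sum_{n_{L-2}<t\le n_{L-1}}\frac{\sin t\theta}t\Big|\le C\min\Big(1,\;n_{L-1}|\theta|,\;\frac1{n_{L-2}|\theta|}\Big).$$
Since $n_{L+1}\ge2n_L$, the squares of these bounds have a sum that is bounded uniformly in $\theta$. Thus $\sum_{L\ge L_0}\lambda_Lp_{V_L}\le C\kappa/M_{L_0}$, and (b) holds for small $\kappa$.

For (c), let $N_L/2<s\le N_L$. The indices $j=s-t$ with $n_{L-2}<t\le n_{L-1}$ are consecutive and lie in $[0,N_L]$. The sum of $a_jV_{L,s-j}$ over them is at least $a_{N_L}y_Lh_L=3M_L$. So some partial sum exceeds $M_L$ in modulus. It follows that
$$\lambda_L\,\mathcal N(a,V_L,M_L)\ge\lambda_LN_L/2\ge c\,4^L\beta_L/M_L^3,$$
and these terms have an infinite sum. By Lemma \ref{lem:noise}, $f$ admits divergence. \qed

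\end{document}
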